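# Spectral Density Estimation for High Dimensional Time Series: A First Passage Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Lu, Chen, Zhu, Han and Liu. The theorem shows that logarithmically many sample cross-covariance matrices suffice to estimate the spectral density matrix of a high dimensional α-mixing time series. The original proof rests on the Bernstein inequality of Merlevède, Peligrad and Rio. We replace that inequality by an elementary argument: after a small drift is subtracted from the partial sums, roughly doubling a threshold squares the probability of crossing it. A second moment bound therefore already yields the exponential concentration that is needed. The assumptions, scaling condition and rates of the theorem are unchanged, and we also obtain a finite sample version.

## 1 Introduction

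Principal component analysis of a stationary time series in the frequency domain starts from an estimate of its spectral density matrix. Lu et al. (2016) study the case where the dimension $d$ exceeds the sample size $T$. Their Theorem 3.3, which their Appendix C names as the main result, bounds the error of an estimator that keeps $M$ lags. The bound is uniform in frequency and allows $M=O(\log T)$. This theorem is the subject of the present paper. It is also the probabilistic input to their algorithmic Theorems 4.1–4.3, which we do not revisit.

The difficulty is a scalar one. A union bound over $s$-sparse directions requires a sum of $n$ dependent, unbounded variables to be $O(\sqrt{np})$ with probability $1-e^{-p}$, where $p\asymp s\log d$. The scaling condition of the theorem only guarantees $n\gtrsim p^{2/\gamma-1}$, where $\gamma<1$ combines the mixing and tail exponents. The Fuk–Nagaev inequality of Rio (2000) gives such a bound in the smaller range $n\gg p^{2/\gamma+1}$; see the discussion of (1.7) in Merlevède et al. (2011). To cover the full range, Lu et al. (2016) invoke Theorem 1 of Merlevède et al. (2011), whose proof combines Cantor-type blocking, dyadic induction on Laplace transforms, adaptive truncation and coupling. Namdari et al. (2024) build on the analysis of Lu et al. A separate line of work, including Sun et al. (2018) and Fiecas et al. (2019), treats other estimators under other dependence conditions. We know of no earlier proof of the theorem that avoids the inequality of Merlevède et al.

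Our tools come from the classical theory of maximal inequalities. Squaring a tail probability at a first passage time goes back to Kahane (1968) and Hoffmann-Jørgensen (1974), and is familiar for random walks with negative drift (Feller, 1971, Chapter XII). Adamczak (2008) uses the Hoffmann-Jørgensen inequality to control truncation remainders in Bernstein-type bounds. For mixing sequences, restarting after a gap is the device behind the Ottaviani-type inequalities of Bücher (2015) and Dedecker et al. (2026). Our second moment estimate combines the martingale decomposition of McLeish (1975) with the weights of Hájek and Rényi (1955). The reduction from matrices to scalars follows Lu et al. (2016).

This paper makes two contributions. First, we show that iterating the first passage inequality for the drifted sums, with a growing gap, gives the required concentration in the full range. To our knowledge this combination is new. It needs no blocking, coupling or Laplace transform, and the deepest result it quotes is Doob's $L^2$ inequality. Second, we deduce both rates of the theorem from one finite sample bound with an explicit bias exponent.

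### 1.1 Notation System

We write $\mathbf A^\dagger$ for the conjugate transpose of $\mathbf A$. For $\mathbf v\in\mathbb C^d$, $\|\mathbf v\|_2$ is its Euclidean norm and $\|\mathbf v\|_0$ is its number of nonzero entries. For a random variable $Y$, let $\|Y\|_{L^r}=(\mathbb E|Y|^r)^{1/r}$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and empty sums are zero. The constant $C$ may change from line to line. Unless stated otherwise, it depends only on the constants $c_1,c_2,\gamma_1,\gamma_2$ of Section 3.

### 1.2 Paper Organization

Section 2 recalls the spectral density matrix and Doob's inequality. Section 3 states the theorem and its finite sample version. Appendix A contains the proofs, and Appendix B proves one auxiliary covariance bound.

## 2 Background

Let $\{\boldsymbol X_t\}_{t\in\mathbb Z}$ be a strictly stationary, centered time series in $\mathbb C^d$. Its cross-covariance matrices $\mathbf R_t=\mathbb E[\boldsymbol X_t\boldsymbol X_0^\dagger]$ satisfy $\mathbf R_{-t}=\mathbf R_t^\dagger$, and its spectral density matrix is

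$$
\mathbf S(\omega)=\sum_{t\in\mathbb Z}\mathbf R_t e^{-i2\pi\omega t},\qquad \omega\in[0,1).
$$

Under the assumptions below, this series converges absolutely by (A.7).

We use Doob's inequality in the following form. If $D_1,\dots,D_n$ are real, square integrable martingale differences, then

$$
\Big\|\max_{l\le n}\Big|\sum_{j=1}^l D_j\Big|\Big\|_{L^2}\le 2\Big(\sum_{j=1}^n\|D_j\|_{L^2}^2\Big)^{1/2}. \tag{2.1}
$$

## 3 Spectral Density Matrix Estimation

Given $\boldsymbol X_0,\dots,\boldsymbol X_T$ and a lag $0\le t<T$, put $n_t=\lfloor (T+1)/(t+1)\rfloor$. The estimators of Lu et al. (2016) are

$$
\widehat{\mathbf R}_t=\frac1{n_t}\sum_{k=0}^{n_t-1}\boldsymbol X_{k(t+1)+t}\boldsymbol X_{k(t+1)}^\dagger,\qquad
\widehat{\mathbf R}_{-t}=\widehat{\mathbf R}_t^\dagger,\qquad
\widehat{\mathbf S}_M(\omega)=\sum_{|t|\le M}\widehat{\mathbf R}_te^{-i2\pi\omega t}.
$$

In their notation, $n_t=N(t,T)+1$. The next two definitions specify how dependence and error are measured.

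**Definition 3.1.** For σ-algebras $\mathcal A$ and $\mathcal B$, let

$$
\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|.
$$

The mixing function of the series is $\alpha_{\boldsymbol X}(g)=\alpha\big(\sigma(\boldsymbol X_t:t\le0),\sigma(\boldsymbol X_t:t\ge g)\big)$.

**Definition 3.2.** For $\mathbf A\in\mathbb C^{d\times d}$ and an integer $1\le s\le d$, let

$$
\|\mathbf A\|_{(s)}=\sup\big\{\operatorname{Re}\mathbf u^\dagger\mathbf A\mathbf v:\ \|\mathbf u\|_2=\|\mathbf v\|_2=1,\ \|\mathbf u\|_0\vee\|\mathbf v\|_0\le s\big\}.
$$

Rotating the phase of $\mathbf u$ shows that the real part may be replaced by the modulus. Hence this is a norm, and $\|\mathbf A^\dagger\|_{(s)}=\|\mathbf A\|_{(s)}$. For Hermitian $\mathbf A$, it controls both error measures of Lu et al.:

$$
\|\mathbf A\|_{\mathrm{op},s}:=\sup_{\|\mathbf v\|_2\le1,\,\|\mathbf v\|_0\le s}\mathbf v^\dagger\mathbf A\mathbf v\le\|\mathbf A\|_{(s)},\qquad
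\|\mathbf A\|_{\infty,\infty}:=\max_{j,k}|\mathbf A_{jk}|=\|\mathbf A\|_{(1)}. \tag{3.1}
$$

We keep their numbering of the assumptions. Their Assumption 1, on sparse principal subspaces and eigengaps, is not needed, so $s^*$ may be any integer in $[1,d]$.

**Assumption 2.** For some $c_1>0$ and $\gamma_1\ge1$, we have $\alpha_{\boldsymbol X}(g)\le e^{-c_1g^{\gamma_1}}$ at every lag $g\ge1$.

**Assumption 3.** For some $c_2,\gamma_2>0$, every unit vector $\mathbf v\in\mathbb C^d$ and every $z\ge0$ satisfy $\mathbb P(|\mathbf v^\dagger\boldsymbol X_0|\ge z)\le2e^{-c_2z^{\gamma_2}}$.

**Assumption 4.** The exponent $\gamma=(1/\gamma_1+2/\gamma_2)^{-1}$ is smaller than $1$.

**Theorem 3.3** (Theorem 3.3, Lu et al. (2016)). Let Assumptions 2–4 hold. Let $M=M(T)$ satisfy $M\to\infty$, $M/T^{1/3}\to0$ and $(s^*\log d)^{2/\gamma-1}M\le T\le d$. Then, for a constant $c_0>0$ depending only on $c_1,c_2,\gamma_1,\gamma_2$,

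$$
\begin{aligned}
\sup_{\omega\in[0,1)}\|\widehat{\mathbf S}_M(\omega)-\mathbf S(\omega)\|_{\mathrm{op},s^*}&=O_P\Big(e^{-c_0M}\vee M^{3/2}\sqrt{\frac{s^*\log d}{T}}\Big),\\
\sup_{\omega\in[0,1)}\|\widehat{\mathbf S}_M(\omega)-\mathbf S(\omega)\|_{\infty,\infty}&=O_P\Big(e^{-c_0M}\vee M^{3/2}\sqrt{\frac{\log d}{T}}\Big).
\end{aligned}
$$

We obtain this theorem, with $c_0=c_1/3$, from the following bound.

**Theorem 3.4.** Let Assumptions 2–4 hold, and let $1\le M<T\le d$ and $1\le s\le d$ be integers. With probability at least $1-d^{-s}$,

$$
\sup_{\omega\in[0,1)}\|\widehat{\mathbf S}_M(\omega)-\mathbf S(\omega)\|_{(s)}\le C\Big(e^{-c_1M/3}+M^{3/2}\sqrt{\frac{s\log d}{T}}+\frac{M^2(s\log d)^{1/\gamma}}{T}\Big). \tag{3.2}
$$

**Remark 3.1.** The scaling condition of Theorem 3.3 says exactly that, for $s=s^*$, the third term of (3.2) is at most the second. The choice $M=\lceil 3\log T/(2c_1)\rceil$ makes the first term at most $T^{-1/2}$. Under that condition, logarithmically many lags therefore give the rate $(\log T)^{3/2}\sqrt{s^*\log d/T}$.

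**Remark 3.2.** The proof explains the exponent $\gamma$. Up to an error $e^{-\theta}$, the series forgets its past in about $\theta^{1/\gamma_1}$ steps, and each product of two observations is at most about $\theta^{2/\gamma_2}$. Waiting for the past to be forgotten thus adds about $\theta^{1/\gamma}$ to a partial sum. Assumption 4 makes this cost superlinear in $\theta$, so the last of the successive doublings dominates.

## A Proofs of Main Results

### A.1 Concentration by First Passage

We need a standard covariance bound of the type due to Davydov (1968). Its short proof is in Appendix B.

**Lemma A.1.** Let $U,V\in L^4$ be real random variables, measurable with respect to $\mathcal A$ and $\mathcal B$ respectively, and let $\alpha=\alpha(\mathcal A,\mathcal B)$. Then

$$
|\operatorname{Cov}(U,V)|\le64\,\alpha^{1/3}\|U\|_{L^4}\|V\|_{L^4}.
$$

If $\mathbb EV=0$, then also $\|\mathbb E[V\mid\mathcal A]\|_{L^2}\le8\,\alpha^{1/6}\|V\|_{L^4}$.

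The following proposition takes the place of the Bernstein inequality in the original proof.

**Proposition A.2.** Let $a,b,c,K>0$ with $\rho:=a+b>1$. Let $Y_1,\dots,Y_n$ be real, centered random variables such that, for all indices $j,k$, integers $g\ge0$ and reals $r\ge1$,

$$
\alpha\big(\sigma(Y_l:l\le k),\sigma(Y_l:l\ge k+g)\big)\le\alpha_g:=e^{-cg^{1/a}},\qquad \|Y_j\|_{L^r}\le Kr^b. \tag{A.1}
$$

Then there is a constant $C=C(a,b,c,K)$ such that, for every $p\ge1$,

$$
\mathbb P\Big(\sum_{j=1}^nY_j>C\big(\sqrt{np}+p^\rho\big)\Big)\le e^{-p}.
$$

*Proof.* Constants in this proof depend only on $a,b,c,K$. Fix the drift $\lambda=\sqrt{p/n}$. For $0\le k\le n$ and $x>0$, define

$$
W_k=\max_{k\le l\le n}\sum_{j=k+1}^l(Y_j-\lambda),\qquad Q(x)=\max_{0\le k\le n}\mathbb P(W_k>x),
$$

and set $W_k=0$ for $k>n$.

**Step 1: a second moment bound.** We show that

$$
Q(x)\le\frac{C_1}{\lambda x}. \tag{A.2}
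$$

Fix $k<n$, and put

$$
w_j=x+\lambda(j-k),\qquad Z_l=\sum_{j=k+1}^l\frac{Y_j}{w_j},\qquad Z^*=\max_{k<l\le n}|Z_l|.
$$

Summation by parts gives, for $k<l\le n$,

$$
\sum_{j=k+1}^lY_j=w_lZ_l-\lambda\sum_{j=k+1}^{l-1}Z_j\le2w_lZ^*.
$$

If $W_k>x$, the left side exceeds $w_l$ for some $l$, and so $Z^*>1/2$.

Let $\mathcal F_j=\sigma(Y_1,\dots,Y_j)$, which is trivial for $j\le0$. By telescoping,

$$
Y_j=\sum_{g=0}^{n-1}D_{j,g},\qquad D_{j,g}=\mathbb E[Y_j\mid\mathcal F_{j-g}]-\mathbb E[Y_j\mid\mathcal F_{j-g-1}].
$$

For each fixed $g$, the $D_{j,g}$ are martingale differences in $j$. Orthogonality and Lemma A.1 give $\|D_{j,g}\|_{L^2}\le\|\mathbb E[Y_j\mid\mathcal F_{j-g}]\|_{L^2}\le C\alpha_g^{1/6}$. Applying (2.1) for each $g$ and summing, we get

$$
\|Z^*\|_{L^2}\le C\sum_{g\ge0}\alpha_g^{1/6}\Big(\sum_{j>k}w_j^{-2}\Big)^{1/2}\le C\Big(\int_0^\infty\frac{dz}{(x+\lambda z)^2}\Big)^{1/2}=\frac{C}{\sqrt{\lambda x}}.
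$$

Since $\mathbb P(Z^*>1/2)\le4\|Z^*\|_{L^2}^2$, this proves (A.2).

**Step 2: squaring the probability.** We show that, for all $x>0$ and $\theta\ge1$,

$$
Q(2x+C_2\theta^\rho)\le Q(x)^2+2ne^{-\theta}. \tag{A.3}
$$

Take $g=\lceil(\theta/c)^a\rceil$ and $y=eK\theta^b$. Then $\alpha_g\le e^{-\theta}$, and Markov's inequality for the moment of order $\theta$ gives $\mathbb P(Y_j>y)\le e^{-\theta}$. Moreover, $gy\le C_2\theta^\rho$ with $C_2=eK(1+c^{-a})$.

Fix $k$. Let $\tau$ be the first time $l\in(k,n]$ at which the walk $\sum_{j=k+1}^l(Y_j-\lambda)$ exceeds $x$, with $\tau=\infty$ if there is none. Suppose that $W_k>2x+gy$ and that all $Y_j\le y$. The walk is at most $x$ through time $\tau-1$, and hence at most $x+gy$ through time $\tau+g-1$. It must then climb by more than $x$, so $W_{\tau+g-1}>x$.

The event $\{\tau=l\}$ belongs to $\mathcal F_l$, whereas $W_{l+g-1}$ depends only on the $Y_j$ with $j\ge l+g$. By the definition of the mixing coefficient,

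$$
\begin{aligned}
\mathbb P(W_k>2x+gy)&\le ne^{-\theta}+\sum_{l=k+1}^n\mathbb P(\tau=l,\ W_{l+g-1}>x)\\
&\le ne^{-\theta}+\sum_{l=k+1}^n\big(\mathbb P(\tau=l)\,Q(x)+\alpha_g\big).
\end{aligned}
$$

As $\mathbb P(\tau\le n)=\mathbb P(W_k>x)\le Q(x)$, this proves (A.3).

**Step 3: iteration.** Define

$$
x_0=\frac{2eC_1}{\lambda},\qquad x_m=2x_{m-1}+C_2\big(2^m+\log(8n)\big)^\rho\quad(m\ge1).
$$

Then $Q(x_m)\le\frac12e^{-2^m}$ for all $m\ge0$. For $m=0$ this is (A.2). For the induction step, (A.3) with $\theta=2^m+\log(8n)$ gives $Q(x_m)\le\frac14e^{-2^m}+\frac14e^{-2^m}$.

Choose $m$ with $p\le2^m<2p$. Solving the recursion and using $\rho>1$ to sum the geometric series, we find

$$
x_m=2^m\Big(x_0+C_2\sum_{j=1}^m2^{-j}\big(2^j+\log(8n)\big)^\rho\Big)\le Cp\Big(\sqrt{n/p}+p^{\rho-1}+\log^\rho(8n)\Big). \tag{A.4}
$$

If $p\le\sqrt n$, then $\sqrt{n/p}\ge n^{1/4}$. Otherwise $p^{\rho-1}\ge n^{(\rho-1)/2}$. In both cases the logarithmic term is absorbed by enlarging $C$, so $x_m\le C(\sqrt{np}+p^\rho)$. Finally,

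$$
\sum_{j=1}^nY_j\le W_0+\lambda n=W_0+\sqrt{np},\qquad \mathbb P(W_0>x_m)\le e^{-p},
$$

which proves the proposition. □

**Remark A.1.** Theorem 1 of Merlevède et al. (2011) also covers τ-mixing sequences and keeps an explicit variance parameter in its Gaussian term. Proposition A.2 does neither, and Theorem 3.3 needs neither.

**Remark A.2.** The same three steps apply to geometrically mixing variables with $|Y_j|\le1$, that is, to $a=1$ and $b=0$. The sum over $j$ in (A.4) is then at most $m+\log(8n)$, and the case $p>n$ is trivial. Hence

$$
\mathbb P\Big(\sum_{j=1}^nY_j>C\big(\sqrt{np}+p\log(2n)\big)\Big)\le e^{-p}\qquad(p\ge1),
$$

with $C$ depending only on $c$. The corresponding bound in Theorem 1 of Merlevède et al. (2009) has an additional factor $\log\log n$ in the second term. We do not use this remark below.

### A.2 Proofs for Theorems 3.4 and 3.3

*Proof for Theorem 3.4.* The triangle inequality removes the frequency:

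$$
\sup_{\omega}\|\widehat{\mathbf S}_M(\omega)-\mathbf S(\omega)\|_{(s)}\le2\sum_{t>M}\|\mathbf R_t\|_{(s)}+(2M+1)\max_{0\le t\le M}\|\widehat{\mathbf R}_t-\mathbf R_t\|_{(s)}. \tag{A.5}
$$

For a unit vector $\mathbf v$, integrating the tail in Assumption 3 gives $\mathbb E|\mathbf v^\dagger\boldsymbol X_t|^r\le2c_2^{-r/\gamma_2}\Gamma(1+r/\gamma_2)$. Hence

$$
\|\mathbf v^\dagger\boldsymbol X_t\|_{L^r}\le Cr^{1/\gamma_2}\qquad(r\ge1). \tag{A.6}
$$

*The omitted lags.* For unit vectors $\mathbf u,\mathbf v$, put $\xi=\mathbf u^\dagger\boldsymbol X_t$ and $\eta=\mathbf v^\dagger\boldsymbol X_0$. Then

$$
\operatorname{Re}\mathbf u^\dagger\mathbf R_t\mathbf v=\operatorname{Cov}(\operatorname{Re}\xi,\operatorname{Re}\eta)+\operatorname{Cov}(\operatorname{Im}\xi,\operatorname{Im}\eta).
$$

Lemma A.1, (A.6) and $\gamma_1\ge1$ yield

$$
\|\mathbf R_t\|_{(s)}\le Ce^{-c_1t/3}\qquad(t\ge1). \tag{A.7}
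$$

The first term on the right of (A.5) is therefore at most $Ce^{-c_1M/3}$.

*The estimated lags.* For each set of $s$ coordinates, choose a $1/4$-net of the unit vectors supported on that set. The usual volume comparison in $\mathbb R^{2s}$ gives such a net with at most $9^{2s}$ points. The union $\mathcal N$ of these nets satisfies $|\mathcal N|\le(81d)^s\le d^{8s}$, since $d\ge2$.

Given $s$-sparse unit vectors $\mathbf u,\mathbf v$, pick $\mathbf u',\mathbf v'\in\mathcal N$ such that $\mathbf u-\mathbf u'$ and $\mathbf v-\mathbf v'$ are $s$-sparse and have length at most $1/4$. For any matrix $\mathbf A$, we have $|\mathbf u^\dagger\mathbf A\mathbf v-\mathbf u'^\dagger\mathbf A\mathbf v'|\le\frac12\|\mathbf A\|_{(s)}$. It follows that

$$
\|\mathbf A\|_{(s)}\le2\max_{\mathbf u,\mathbf v\in\mathcal N}\operatorname{Re}\mathbf u^\dagger\mathbf A\mathbf v. \tag{A.8}
$$

Fix $0\le t\le M$ and $\mathbf u,\mathbf v\in\mathcal N$. Then $\operatorname{Re}\mathbf u^\dagger(\widehat{\mathbf R}_t-\mathbf R_t)\mathbf v$ is the average of the centered variables

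$$
Y_{k+1}=\operatorname{Re}\mathbf u^\dagger\big(\boldsymbol X_{k(t+1)+t}\boldsymbol X_{k(t+1)}^\dagger-\mathbf R_t\big)\mathbf v,\qquad0\le k<n_t.
$$

A gap of $g\ge1$ in this sequence corresponds to a gap of $(g-1)(t+1)+1\ge g$ in the series $\boldsymbol X$. By the Cauchy–Schwarz inequality and (A.6), $\|Y_j\|_{L^r}\le Cr^{2/\gamma_2}$. So (A.1) holds with $c=c_1$, $a=1/\gamma_1$ and $b=2/\gamma_2$, the case $g=0$ being trivial. Assumption 4 gives $\rho=1/\gamma>1$.

Apply Proposition A.2 with $n=n_t$ and $p=18s\log d$ to each triple $(t,\mathbf u,\mathbf v)$. The total failure probability is at most

$$
(M+1)|\mathcal N|^2e^{-p}\le d^{1+16s-18s}\le d^{-s}.
$$

Also $n_t\ge(T+1)/(2(t+1))\ge T/(4M)$. Outside the failure event, (A.8) thus gives

$$
\max_{0\le t\le M}\|\widehat{\mathbf R}_t-\mathbf R_t\|_{(s)}\le C\Big(\sqrt{\frac{Ms\log d}{T}}+\frac{M(s\log d)^{1/\gamma}}{T}\Big).
$$

Substituting this into (A.5) proves (3.2). □

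*Proof for Theorem 3.3.* For large $T$ we have $1\le M<T\le d$. Apply Theorem 3.4 with $s=s^*$ and with $s=1$. In both cases the failure probability is at most $1/T$, and the ratio of the third term of (3.2) to the second is

$$
\Big(\frac{M(s\log d)^{2/\gamma-1}}{T}\Big)^{1/2}\le1.
$$

Both rates now follow from (3.1), with $c_0=c_1/3$. □

## B Auxiliary Lemma

*Proof of Lemma A.1.* As in Rio (1993), we start from Hoeffding's covariance identity. By homogeneity, assume $\|U\|_{L^4}=\|V\|_{L^4}=1$. Write $U=\int_{\mathbb R}(\mathbf 1_{\{U>x\}}-\mathbf 1_{\{0>x\}})\,dx$, and similarly for $V$. Fubini's theorem gives

$$
\operatorname{Cov}(U,V)=\iint h(x,y)\,dx\,dy,\qquad h(x,y)=\operatorname{Cov}(\mathbf 1_{\{U>x\}},\mathbf 1_{\{V>y\}}).
$$

We have $|h(x,y)|\le\alpha$ by definition. Markov's inequality gives $|h(x,y)|\le\mathbb P(U>x)\wedge\mathbb P(U\le x)\le1\wedge|x|^{-4}$, and likewise $|h(x,y)|\le1\wedge|y|^{-4}$. Taking the geometric mean of these three bounds,

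$$
|\operatorname{Cov}(U,V)|\le\alpha^{1/3}\Big(\int_{\mathbb R}\big(1\wedge|x|^{-4/3}\big)\,dx\Big)^2=64\,\alpha^{1/3}.
$$

For the second claim, take $U=\mathbb E[V\mid\mathcal A]$. Then $\|U\|_{L^2}^2=\operatorname{Cov}(U,V)$ and $\|U\|_{L^4}\le\|V\|_{L^4}$. □
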